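# Secrecy Regardless of the Number of Hops with Finite-State, Sparsely Colluding Relays

Claude

*Autonomous unpublished manuscript*

*Abstract*—He and Yener showed that a Gaussian line of untrusted half-duplex relays supports a secrecy rate independent of the number of hops, if the relays do not collude and may process arbitrarily long blocks. Let $C_\infty$ be the supremum of such rates. We prove that both conditions can be relaxed together at no cost in rate. For every $R<C_\infty$ there are a finite list of finite-state machines and a distance $d$ with the following property. On a line of any length, relays chosen from the list deliver rate $R$, and the message is strongly secret from every passive coalition of relays that are pairwise at least $d$ hops apart. The coalition may contain a fixed fraction of all relays. The source and destination are unrestricted. For relays of unrestricted size, we show that such coalitions cost only a fraction $O(1/d)$ of $C_\infty$, and that the secrecy capacity with $K$ non-colluding relays is within a fraction $O(1/K)$ of $C_\infty$.

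## I. INTRODUCTION

Shannon [1] and Wyner [2] founded the study of secrecy against an eavesdropper with unlimited computing power. In a multi-hop network, the eavesdroppers may be the very nodes that carry the message. He and Yener [3] showed that secrecy is still possible on a Gaussian line. With lattice codes and cooperative jamming, they obtained a positive secrecy rate that does not depend on the number of hops.

That result has two qualifications. The block length at the relays tends to infinity after the number of hops is fixed, and the relays do not share what they hear. Both become harder to justify as the line grows. This raises two questions:

1) Can relays of a fixed size provide secrecy on a line of any length?
2) How much rate is lost if a fixed fraction of the relays collude?

Reference [4] strengthens [3] to strong and perfect secrecy, and [5] improves the two-hop rate. Both use growing block lengths and no collusion. In key relaying, keys between next-nearest neighbors are known to protect against non-adjacent colluders; see, e.g., [6]. That approach does not address the optimal rate or the relay memory. For lines without secrecy, the capacity-approaching codes of [7], [8] use buffers logarithmic in the number of hops.

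The two questions are hardest together. A code of fixed length generally errs and leaks with a fixed probability on each hop. A large coalition can then see almost every symbol somewhere, and hashing at the source no longer helps. Secrecy has to be regenerated inside the network, by nodes that are too small to hold a long codeword and are themselves suspects.

Let $C_\infty$ be the supremum of the rates achievable for every line length with unrestricted, non-colluding relays. Our main result, Theorem 3, achieves every $R<C_\infty$ with finite-state relays, against all passive coalitions whose members are at least $d$ hops apart. The relay size and $d$ depend only on $R$ and the power. Theorem 2 quantifies the dependence on $d$ when relay memory is free. The proofs do not need a formula for $C_\infty$, and we do not obtain one.

Two observations drive the proof. First, copies of an optimal code for a short line can be staggered so that each relay sees only a small fraction of the packets in the clear. Second, a stream can be protected over any distance against sparse errors and sparse leaks, with arbitrarily little redundancy, by very simple local operations. To prove secrecy, we steer the difference between two messages around every point the adversary observes.

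The hierarchy of self-repairing simulations comes from Cirel'son [9] and Gács [10]. Growing codes with summable redundancy appear in [10]–[12]. Computing on masked data under leakage is studied in [13], [14], and is amplified recursively in [15]. Replacing noisy leakage by occasional total leakage follows [16]. Refreshing shares is due to [17], and the coset coding in Theorem 2 is that of [18]. Here, masking and repair must work together in one dimension, at rate near one, with no node able to count beyond a constant.

Logarithms are binary, $C(x)=\frac12\log(1+x)$, and bits are added modulo 2. Intervals are intervals of integers.

## II. THE PRIVATE TRANSPORT THEOREM

### A. Statement

Consider a row of cells, each having a length and holding $w$ bits. An *instruction* makes every cell simultaneously update one named bit $a$ by

$$a\leftarrow a+\beta c+\gamma+\xi. \tag{1}$$

Here $c$ is a named bit of the cell or of a specified adjacent cell. The pair $(\beta,\gamma)$ is a given function of the cell's length and of at most two of its bits, the *control bits*. In a *random* instruction $\xi$ is a fresh coin, and otherwise $\xi=0$. Short sequences of instructions can erase a bit, move a bit to a neighbor, or apply a Boolean gate to control bits. The *idle* instruction does nothing.

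Let $x_k(t)\in\{0,1\}^w$ be the content of a cell of length one, at position $1\le t\le T$ and stage $0\le k\le N$. Let $\mathcal B$ be a set of *bad* pairs $(t,k)$. Call $(t,k)$ *damaged* if $t\in\{1,T\}$, or if $(t',k)\in\mathcal B$ for some $|t'-t|\le1$.

At undamaged pairs, $x_k$ is obtained from $x_{k-1}$ by an instruction $\sigma_k$. At a damaged pair, an adversary learns $x_{k-1}$ at $t-1,t,t+1$ and chooses $x_k(t)$, using all it has learned and its own randomness. We allow any number of parallel copies of this process, with the same $\mathcal B$ and a single adversary.

*Theorem 1:* For every $\varepsilon>0$ there are $w$, $A$, $\eta>0$ and instructions $\sigma_1,\sigma_2,\ldots$ with the following property. For all large $T$ and all $N\le T$, there are a randomized encoder of $\lfloor(1-\varepsilon)wT\rfloor$ bits per copy into $x_0$, and a decoder reading $x_N$.

Suppose that pairs are bad independently of each other, of the message and of the coins. Suppose that each is bad with probability at most $\eta$, except on a fixed set with at most 20 points in every $A\times A$ box. Then, with probability at least $1-T^{-3}$, the set $\mathcal B$ is such that decoding is always correct and the adversary's observations have the same distribution for all messages.

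The rest of this section proves the theorem.

### B. Runs and Variations

A *machine* is a tuple $(L,L',\rho,w)$ of positive integers with $L\le L'\le\min(2L,\rho)$ and $L\mid\rho$. A *configuration* is a family of disjoint intervals of $\mathbb Z$, called cells, with lengths in $[L,L']$ and $w$ bits each. A point is *covered* if it lies in a cell. Gaps are allowed.

A *run* is a sequence of configurations $x_0,x_1,\ldots$, with an instruction for each step $\tau$, and sets $F\subseteq E$ of *faulty* and *exposed* points $(t,\tau)$. For $(t,\tau)\notin F$ we require:

- **(H)** If some point within $\rho$ of $t$ is covered in $x_{\tau-1}$, then $t$ is covered in $x_\tau$.
- **(C)** If all points within $\rho$ of $t$ are covered in $x_{\tau-1}$, then the cell containing $t$ keeps its interval and executes (1), for some admissible $\xi$.

Two points are *separated* if their positions differ by more than $120\rho$ or their steps by more than 4. A set with no separated pair is a *burst*. It lies in an interval of diameter $120\rho$ and in five consecutive steps.

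A *variation* of a run assigns a difference $\delta_\tau\in\{0,1\}^w$ to every cell of $x_\tau$. A cell is *active* in step $\tau$ if its $\delta_{\tau-1}$ or $\delta_\tau$ is nonzero. It is *involved* if it is active or adjacent to an active cell. We require:

- **(V1)** All points within $5\rho$ of an active cell are covered in $x_{\tau-1}$ and unexposed in step $\tau$.
- **(V2)** $\delta_{\tau-1}$ vanishes on the control bits of step $\tau$. On involved cells, $\delta_\tau$ arises from $\delta_{\tau-1}$ by $\delta a\leftarrow\delta a+\beta\,\delta c+\delta\xi$. Here $\beta$ is as in the run, and $\delta\xi=0$ unless the instruction is random.

Thus $x+\delta$ is an alternative history that looks the same at all exposed points.

A configuration is *regular* if its cells are the intervals $[iL,(i+1)L)$. A *simulation* of an upper machine by a lower one has three parts:

1) A map Dec from lower configurations to upper ones.
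2) For each upper instruction, a program of lower instructions. All programs have equal length and begin with the idle instruction.
3) An encoder. It maps a regular upper configuration and auxiliary bits, called masks, affinely to a regular lower configuration that decodes to it.

All lower runs start from such an encoding. Applying Dec between programs gives the *decoded sequence*. We say that *variations lift* if, for each variation $\delta^+$ of the decoded run $x^+$, the lower run has a variation $\delta$ such that $x_0+\delta_0$ is an encoding of $x_0^++\delta_0^+$.

Below, $q$ is an integer exceeding a suitable absolute constant.

### C. Repair

*Lemma 1:* Let $(L,L',u,w)$ satisfy $u\le1000q^2L$, $\log u\le q^{2/3}$ and $q^7\le w\le2^q$. With programs of length $2^{q^7}$, it simulates a machine $(L^+,(1+1/q)L^+,\rho,w^+)$, where

$$L^+=q^4L',\qquad \rho=qL^+,\qquad (1-2/q)q^4w\le w^+\le q^4w. \tag{2}$$

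Declare $(t,\tau)$ faulty if two separated lower faults occur within $50\rho$ of $t$ during program $\tau$. Declare it exposed if any lower exposed point occurs there. Then the decoded sequence is a run, and variations lift.

*Proof:* Call the lower cells small and the upper cells big. Put $r=u/L$, $e=10^5r$ and $B=q^4$. The Gilbert–Varshamov bound gives a binary linear code of length $B$, distance greater than $6e$, and redundancy at most $\lceil6e\log(B+1)\rceil\le B/q$.

*1) Layout:* A *segment* is an interval $[s,s')$ with $\rho\le s'-s<2\rho$. A fixed rule cuts it into $\lfloor(s'-s)/L^+\rfloor$ big cells whose lengths differ by at most one. These lengths lie in the required range.

A big cell with left endpoint $v$ has *slots* $v+iL'$, $0\le i<B$. Slots in disjoint segments, or in the same segment, are at least $L'$ apart. So a small cell contains, or *hosts*, at most one of them.

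Each small cell has $w-q^6$ data bits, one spare bit, a map and a workspace. Reading one data bit, or the spare bit, at the hosts of the $B$ slots gives a *word* of the big cell. An uncovered slot reads 0.

The *map* is a set of points at mutual distances at least $\rho$, within $4\rho$ of the cell's left endpoint. It is stored as a list of offsets, and zero or invalid contents mean the empty set. A position *lists* $s$ if the map of its cell contains $s$.

Call $s$ an *anchor* if all positions of $[s-3\rho,s+3\rho]$ list it, except those in one interval of $123u$ points. Distinct anchors are at least $\rho$ apart, since otherwise some map would contain both.

Dec considers the segments whose endpoints are anchors. It keeps each big cell whose data words are all within distance $e$ of the code, and gives it their information bits as content. The encoder writes exact codewords and the maps of $\rho\mathbb Z$.

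*2) Program:* A *round* begins with a broadcast. Each small cell forms a parcel containing a payload and a header with its length and offset. The parcels move $\lceil16\rho/L\rceil+1$ cells to the right, one hop at a time, with the offsets updated at each hop. Each cell saves every parcel that visits it. The same is then done to the left. Forwarding uses only the parcel and the length of the current cell.

The *picture* of a cell assigns to each position within $16\rho$ of its left endpoint the payload of the saved parcel claiming that position. The cell's own parcel is included once, and claims of illegal length are ignored. The value is zero if there is not exactly one claim.

There are three kinds of rounds.

*Marker round.* The payload is the map. In its picture, a cell calls $s$ a *candidate* if more than half the positions of $[s,s+\rho)$ list it. It keeps the *isolated* candidates, which have no other candidate at distance less than $\rho$. It then adds points:

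- Between consecutive isolated candidates with $s'-s\le10\rho$, it adds $s+i\rho$ for $1\le i<\lfloor(s'-s)/\rho\rfloor$.
- On a side of an isolated candidate with no other one within $10\rho$, it adds the four points at distances $\rho,\ldots,4\rho$.

The resulting points are at least $\rho$ apart. Every position within $3\rho$ of an isolated candidate lies in a segment between two of them. The new map consists of those within $4\rho$ of the cell's left endpoint. Membership of a point depends only on the picture within $12\rho$ of it, so cells with exact pictures obtain restrictions of one common set.

*Data round.* The payload is one data bit or the spare bit. A cell that hosts a slot according to its map reads the word of its big cell from its picture. It adds a fixed minimum-weight coset leader for the syndrome, and stores its own coordinate of the result.

*Execution round.* The payload consists of the bits needed for the upper instruction (1). Each host decodes the control bits and $c$ in the same way. For a random instruction, it takes $\xi$ to be the first information bit of the decoded spare word. It then adds $\beta c+\gamma+\xi$ times its coordinate of the generator row for $a$. A cell whose map lacks a required segment does nothing.

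A *pass* is a marker round followed by a data round for every data bit and for the spare bit. A *wait* is $\lceil111\rho/u\rceil$ idle steps. The program is

> wait; toss the spare bits; pass; wait; pass; execution round; pass; wait; pass; erase the spare bits.

Call headers, maps, syndromes, decoded control bits, and functions of these *open*. Only open bits serve as control bits. This is possible because every other operation above is affine with open coefficients. The workspace is erased before and after each round.

A cell saves $O(q^5)$ parcels of $O(q^{2/3})$ bits, so $q^6$ bits suffice for everything but the data. Any function of open bits can be evaluated in disjunctive normal form with $2^{O(q^6)}$ instructions. The program can therefore be padded to length $2^{q^7}$.

*3) Effect of one burst:* Fix $t$ and a program in which the faults within $50\rho$ of $t$ form a burst. Let $I$ be its interval and $\Omega$ the $u$-neighborhood of $I$, so $|\Omega|\le123u$. We may assume that there is initially an anchor within $3\rho$ of $t$. Otherwise (H) and (C) are vacuous for the upper machine.

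Some point outside $\Omega$ and within $5\rho$ of $t$ is then covered, and it stays covered by (H). The first wait contains at least $55\rho/u$ consecutive fault-free steps, each extending coverage by $u$. So the whole $50\rho$-neighborhood of $t$ becomes covered.

After the first wait, a gap in this neighborhood can occur only in $I$, and it closes within 121 steps of the burst. Call these at most 126 steps *disturbed*. In each pair of passes separated by a wait, one pass is undisturbed.

Call a small cell *steady* if it contains a point outside $\Omega$ within $49\rho$ of $t$. By (C), steady cells execute every instruction after the first wait. In undisturbed steps, all cells within $49\rho$ do.

Parcels travel at most $33\rho$. A disturbed hop, or a disturbed loading of parcels, affects only parcels in the at most $123r$ cells inside $\Omega$ and in one adjacent cell. It loses at most $124r$ parcels and creates at most $124r$ false ones. Since $126\cdot248r+124r<e$, we obtain:

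**(P)** The picture of each steady cell within $7\rho$ of $t$ is right outside a union of at most $e$ intervals of length $L'$, which can be taken to contain $\Omega$. In an undisturbed round, all cells within $7\rho$ have exact pictures.

*4) Correctness:* Call a point $s$ within $3\rho$ of $t$ *held* if all but $125u$ positions of $[s-2\rho,s+2\rho]\setminus\Omega$ list it. Say that a word *holds* a codeword if they differ in at most $2e$ slots outside $\Omega$.

Initial anchors within $3\rho$ of $t$ are held after the first wait. Indeed, (H) and (C) preserve the cell of every position within $2\rho$ of the anchor, except in $\Omega$ and within $u$ of the exceptional interval. For the same reason, the data words of the decoded big cells between these anchors hold their codewords.

Suppose $s$ is held before a marker round. We have $125u+eL'<\rho/2$, and a map containing $s$ contains no other point at distance less than $\rho$. By (P), $s$ is an isolated candidate for every steady cell whose left endpoint is within $4\rho$ of $s$. All these cells list $s$ afterwards, so $s$ stays held.

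Suppose next that both endpoints of a segment are held, and that a word in it holds a codeword. By (P), each steady host reads a word within distance $3e$ of that codeword and decodes it. A data round thus makes the word exact outside $\Omega$.

To prove (H), take an undisturbed pass among the last two. The initial anchor is still held, so it is an isolated candidate. All cells near $t$ therefore agree on a segment containing $t$, and its endpoints become held. The hosts of each big cell in it read identical words, so they write codewords. By the preceding two paragraphs, these maps and codewords are exact outside $\Omega$ at the end. Hence the endpoints are anchors and Dec covers $t$.

For (C), the big cell containing $t$ and its two neighbors are present initially, with anchors within $3\rho$ of $t$. Their data words hold their codewords until the execution round. The spare word holds some codeword after the first two passes, since one of them is undisturbed. So all steady hosts compute the same correct update. The remaining passes preserve the result, which proves (C).

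*5) Lifting:* Between programs, put the linear encoding of $\delta^+$ on the hosts, and zero elsewhere. In each involved big cell, let the differences of the tossed spare bits be $\delta\xi$ times the first generator row. Propagate all differences by (V2).

By (V1), the program has no lower exposed point within $50\rho$ of an involved big cell. By part 3, this neighborhood is covered after the first wait, and the pictures near the cell are exact. If the cell has a nonzero difference at the start, the neighborhood is covered during the first wait too. This is because the cell was active in the previous program, or the configuration is the regular initial one. Differences travel at most $33\rho$, so the lower (V1) holds.

Headers and maps have zero difference. Suppose a small cell reads a word that uses a host of an involved big cell $\Gamma$. It then lies within $\rho$ of $\Gamma$, so its map contains the anchors of $\Gamma$ and of the neighbors of $\Gamma$. The word is therefore exactly a word of $\Gamma$, and its difference is a codeword. All other words have zero difference.

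Hence all syndromes have zero difference. So do the decoded control bits, by the upper (V2). Thus all open bits have zero difference, and the lower (V2) holds. Data rounds preserve the differences on the hosts. The execution round adds the encoding of $\beta\,\delta c+\delta\xi$. The remaining differences are erased, so the program ends with the encoding of the next $\delta^+$. ∎

### D. Masking

*Lemma 2:* Write the upper machine of Lemma 1 as $(L,L',u,w)$, so that $u=qL$. With programs of length $2^{q^7}$, it simulates a machine $(L,L',\rho,w^+)$ with $\rho=1000qu$ and $(1-2/q)w\le w^+\le w$.

Declare $(t,\tau)$ faulty and exposed if, within $3\rho$ of $t$ and during programs $\tau-1,\tau,\tau+1$, there is a lower fault or a separated pair of lower exposed points. Then the decoded sequence is a run, and variations lift.

*Proof:* *1) Layout:* Upper and lower cells are the same intervals. For $0\le i\le q$, *site* $i$ of an upper cell $\Gamma$ is the lower cell $300qi$ places to its right. Sites are at least $299u$ apart, and all lie within $0.7\rho$ of $\Gamma$.

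Split the bits of $\Gamma$ into groups $z_1,\ldots,z_q$. Each group has a mask $\mu$, stored at site 0, and the *share* $z_i+\mu$ is stored at site $i$. A constant number of lower bits is reserved as scratch. Dec adds each share to its mask, and returns zeros if a gap precedes the last site.

All lower cells execute the same instructions, each acting as site $i$ for a different upper cell. It therefore suffices to describe the program for one $\Gamma$. Bits travel between sites in a scratch bit that is shifted cell by cell. Scratch is erased before and after use.

*2) Program:* A *refresh* tosses a coin for each group and carries it past the sites, adding it to the mask and to all shares.

The routine $\mathrm{Add}(y,y';z)$ adds scratch bits $y,y'$, held at two different sites, to a bit $z$. It has two halves, with ten idle steps between them.

- In the first half, coins $\zeta,\zeta'$ are tossed at the two sites and added to $y,y'$. They are then carried to $z$, added to it, and erased.
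- In the second half, the new $y,y'$ are carried to $z$, added to it, and erased.

The program for (1) is as follows.

1) Idle for $\rho/u$ steps, then refresh.
2) For each control bit, apply Add to copies of its share and mask, with an erased scratch bit at site 0 as target. Compute $\beta,\gamma$ there, and carry $\beta$ to the site used by $c$.
3) Form $y=\beta\cdot\mathrm{share}(c)+\xi_1$ at that site, and $y'=\beta\cdot\mathrm{mask}(c)+\gamma+\xi_2$ at site 0. The coins $\xi_1,\xi_2$ are present only in a random instruction. If $c$ belongs to a neighbor of $\Gamma$, its share and mask are read from adjacent lower cells.
4) Run $\mathrm{Add}(y,y';\mathrm{share}(a))$, then refresh.

Pad the program to length $2^{q^7}$. In the absence of faults, the initial idle steps give (H), and the rest gives (C) with $\xi=\xi_1+\xi_2$.

*3) Lifting:* We choose the differences of the coins and initial masks. Those not specified are zero.

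Let $\Gamma$ be involved in step $\tau$. Its neighborhood is covered and fault-free, and the exposed points near it in programs $\tau-1,\tau,\tau+1$ form a burst, possibly empty. At most one site is within $10u$ of the burst. Call it *threatened*. We make three choices.

First, consider each Add. If the burst starts after its first half, take $\delta\zeta=\delta y$ and $\delta\zeta'=\delta y'$. The whole difference is then delivered in the first half, and $y,y'$ have zero difference afterwards. Otherwise take $\delta\zeta=\delta\zeta'=0$. The difference is then delivered in the second half, after any burst has ended. In both cases no nonzero difference is being carried during the burst. In particular, the difference of the decoded content of $\Gamma$ is constant during the burst. Call it $\delta^*$.

Second, assign $\delta\xi$ to one of $\xi_1,\xi_2$ whose site is not threatened.

Third, suppose site $i\ge1$ is threatened during a step in which $\Gamma$ is involved, and $\delta^*\ne0$. In the last refresh completed before the burst, give the coin of each group the difference $\delta^*z_i$. Cancel this difference in the first refresh begun after the burst. If there is no earlier refresh, use the initial masks. During the burst, every share at site $i$ then has zero difference.

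These adjustments are consistent. The burst falls between the changes of content in two consecutive steps $\tau',\tau'+1$, with the evident modification at the ends of the run. Since $\delta^*\ne0$, the cell is active in both steps, and both refreshes lie within them. There is no other exposure near $\Gamma$ in steps $\tau'-1,\ldots,\tau'+2$. So adjustments for different bursts never overlap, and none is in force during another burst. In particular, when site 0 is threatened, the masks have zero difference.

During the burst, nonzero differences can occur only in stored bits and in bits $y,y'$ waiting at their sites. Consider a site within $5u$ of the burst. Its stored bits have zero difference by the third choice. So do the stored bits at the corresponding sites of the neighbors of $\Gamma$, which are threatened by the same burst. A waiting bit at this site is a multiple of such a stored bit, plus terms of zero difference by the second choice. Hence the lower (V1) holds.

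The lower control bits are the reconstructed upper control bits and functions of them, so they have zero difference. Finally, the mask differences cancel in $\delta y+\delta y'=\beta\,\delta c+\delta\xi$. The decoded differences thus follow $\delta^+$. ∎

### E. Proof of Theorem 1

*1) The hierarchy:* Take a large integer $g$ with $5/(g-1)<\varepsilon/2$, and put $q_j=(g+j)^2$. Let $M_0=(1,1,1,w)$ with $w=q_0^7$. Obtain $M_{j+1}$ from $M_j=(L_j,L_j',\rho_j,w_j)$ by Lemma 1 followed by Lemma 2, with $q=q_j$.

The hypotheses persist. We have $\rho_{j+1}=1000q_j^2L_{j+1}$ and $w_{j+1}\ge q_j^{11}/2\ge q_{j+1}^7$. Both $\log\rho_j$ and $\log w_j$ are $O((j+1)\log q_j)=O(\sqrt{q_j}\log q_j)$. Moreover,

$$\frac{w_j}{L_j'}\ge w\prod_{i<j}\Big(1-\frac5{q_i}\Big)\ge(1-\varepsilon/2)w. \tag{3}$$

Expand the idle instruction of $M_j$ into instructions of $M_0$. Each expansion is a prefix of the next, and together they define $\sigma_1,\sigma_2,\ldots$.

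Let $\mathcal B_0$ consist of the damaged pairs and all pairs with $t\notin[1,T]$. Put $(t,\tau)$ in $\mathcal B_{j+1}$ if two separated points of $\mathcal B_j$ lie within $4\rho_{j+1}$ of $t$ during steps $\tau-1,\tau,\tau+1$ of $M_{j+1}$.

A fault in Lemma 1 requires two separated points of $\mathcal B_j$. So does a separated pair of points exposed in Lemma 1. Hence $\mathcal B_{j+1}$ contains the set declared in Lemma 2. By induction, the decoded sequence at each level is a run with $F=E=\mathcal B_j$, and its variations lift to level 0.

*2) Probability of bad points:* Whether $(t,\tau)\in\mathcal B_j$ depends only on $\mathcal B$ in the box of radius $5\rho_j$ and steps $\tau-2,\ldots,\tau+2$. Separated points have disjoint boxes.

Consider points whose boxes lie strictly between positions 1 and $T$. Let $p_j$ be the largest probability that such a point is in $\mathcal B_j$. Independence gives

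$$p_{j+1}\le(A_jp_j)^2,\qquad A_j=3(8\rho_{j+1}+1)2^{2q_j^7}. \tag{4}$$

By induction, such a point of $\mathcal B_j$ has at least $2^j$ bad pairs in its box. Choose $A$ so that a level-5 box fits in an $A\times A$ box. Since $2^5>20$, one of its bad pairs must lie outside the fixed set. Thus $p_5\le A^2\eta$.

Since $\log A_j$ is polynomially bounded in $j$, we can choose $\eta$ so that, for all $J\ge5$,

$$2^{-J}\log p_J\le2^{-5}\log(A^2\eta)+\sum_{j\ge5}2^{-j}\log A_j\le-1. \tag{5}$$

*3) Encoding and decoding:* Take the largest $J$ with $J\rho_J\le T$. Then $\log T=O(J\log J)$. For large $T$, one step of $M_J$ lasts more than $T\ge N$ stages, and $Tp_J\le T^{-3}$.

Place the message in the cells of a regular configuration of $M_J$ that are at least $20\rho_J$ from both ends of $[1,T]$. By (3), there is room. Encode down to level 0 with uniform masks.

The decoder completes this one step of $M_J$ without further bad pairs, and then applies the maps Dec. With probability at least $1-T^{-3}$, no point of $\mathcal B_J$ is within $5\rho_J$ of a message cell. Fix such a $\mathcal B$. Decoding is then correct by (C).

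*4) Secrecy:* Fix also the adversary's randomness. Enlarge its observations by all control-bit values at level 0, and call the result $v$. It is a function of the message and of a finite uniform vector of masks and coins.

Let $m,m'$ be messages, and let $v$ be possible under $m$. Choose a run producing $v$. The constant difference $m+m'$ is a variation of the idle step of $M_J$. Lift it to a variation $\delta$ at level 0, separately in each parallel copy.

On the first $N$ stages, conditions (V1) and (V2) at level 0 involve only $\mathcal B$ and the values of $\beta$, which $v$ determines. Take any mask and coin vector producing $v$ under $m$, and add the mask and coin differences of $\delta$. By induction on the stage, the new vector produces $x+\delta$ under $m'$. The control bits are unchanged, and so is everything the adversary reads or writes. So the new vector also produces $v$.

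This translation is injective, which gives $\Pr(v\mid m')\ge\Pr(v\mid m)$. Equality follows by symmetry. ∎

## III. MULTI-HOP LINE NETWORK WITH COLLUDING RELAYS

### A. System Model

We use the network of [3]. Node 0 is the source, nodes $1,\ldots,K$ are relays, and node $K+1$ is the destination. Nodes are half-duplex and follow a fixed schedule. When node $i$ is not transmitting, $X_i=0$ and it receives

$$Y_i=X_{i-1}+X_{i+1}+Z_i. \tag{6}$$

The noises are independent standard Gaussians, and $X_{-1}=X_{K+2}=0$. Each node has private randomness and average power at most $P>0$. The *view* $V_i$ of a relay consists of its randomness and all its received samples, unquantized. Relays follow the protocol.

Let $C_s(K)$ be the supremum of the rates at which a uniform message $W$ can be sent in $n\to\infty$ channel uses, with vanishing error probability and $\frac1nI(W;V_i)\to0$ for each relay. Define

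$$C_\infty=\inf_{K\ge1}C_s(K). \tag{7}$$

The cut-set bound gives $C_s(K)\le C(P)$. Theorem 4 of [3] gives $C_\infty\ge\frac12(C(2P-\frac12)-1)$. Transmitting at high power for a fraction of the time then shows that $C_\infty>0$ for all $P>0$.

A coalition $S$ of relays is *$d$-spaced* if $|i-j|\ge d$ for all distinct $i,j\in S$. Its view is $V_S=(V_i)_{i\in S}$. The code does not depend on $S$.

A *finite-state relay* is a time-invariant finite automaton. In each channel use, it reads finitely many fair coins and, when listening, a finitely quantized sample. It transmits from a finite alphabet. All counters are part of its state.

*Remark 1:* Some spacing is necessary. Given the views of two adjacent relays, the joint density of all other variables splits into a left factor and a right factor. So $W$ and the destination's estimate are conditionally independent, and no positive secrecy rate is possible against that pair.

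### B. The Inner Code

*Lemma 3:* Let $0<R<C_s(K_0)$ and $\eta>0$. For arbitrarily large $n_0$, the line with $K_0$ relays has a code of length $n_0$ with $2^{\lfloor n_0R\rfloor}$ messages and the following properties.

1) Each node uses finitely many fair coins, a finite quantizer, a finite alphabet, and energy at most $n_0P$.
2) For each relay $i$ there is a probability measure $Q_i$ such that, for every message $m$,

$$\Pr(V_i\in\cdot\,,\ \text{correct decoding}\mid m)\ge(1-\eta)Q_i(\cdot). \tag{8}$$

*Proof:* Choose $R<R'<C_s(K_0)$ and put $\lambda=(R'-R)/4$. By Fano's inequality, there is a code of some length $n_1$ with $I(W;\hat W)>n_1R'$ and $I(W;V_i)<n_1\lambda$ for all $i$.

Repeat it independently, for a total length $n'$, under an outer codebook of $2^{\lfloor n'R'\rfloor}$ words with independent uniform entries. Append silence up to length $n_0=\lceil(1+\nu)n'\rceil$, where $0<\nu R<\lambda$.

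By the channel coding theorem and the law of large numbers, three events have probability tending to one:

- The outer index is decoded correctly.
- Each node uses energy strictly less than $n_0P$.
- For each relay, the information densities of the repetitions sum to at most $n'\lambda$.

Fix a codebook for which they hold with high probability.

Represent each node's randomness by a uniform variable. Each transmitted symbol, and the decoder's output, is an almost-everywhere limit of functions of finitely many digits of that variable and finitely quantized samples. The joint density of the samples is a product of Gaussian densities, and it converges almost everywhere under these approximations. By Scheffé's lemma, it converges in total variation. Take a fine approximation, and make each node send zeros rather than exceed its energy budget. This gives property 1.

For any $\theta>0$, we have thus obtained the following for each relay. There are a probability measure $\pi$ and functions $0\le f_u\le2^{n'\lambda}$, indexed by the outer words $u$, such that

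$$f_u\,d\pi\le\Pr(V_i\in\cdot\,,\ \text{correct decoding}\mid u).$$

Their average $\bar f$ has integral at least $1-\theta$.

Partition the outer words uniformly at random into $2^{\lfloor n_0R\rfloor}$ equal bins, as in the coloring argument of [19]. To send $m$, use a uniform word from bin $m$. The bins have size $b\ge2^{3n'\lambda-O(1)}$.

Fix a view $v$. By Hoeffding's inequality for sampling without replacement [20], a given bin average of $f_u(v)$ is below $\bar f(v)-\theta$ with probability at most $\exp(-2b\theta^22^{-2n'\lambda})$. For large $n'$, the union over all bins has probability at most $\theta$.

Hence the minimum of the bin averages has expected integral at least $1-3\theta$. With $\theta=\eta/(3K_0)$, some partition makes this integral at least $1-\eta$ for all relays. Normalizing the minimum gives $Q_i$. ∎

### C. Signaling Scheme

Extend the line in both directions. The source simulates all nodes $i\le0$ and the destination all nodes $i\ge K+1$. Each adds its simulated outer neighbor's signal to what it receives.

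Fix $D\ge6$ and $R_1<C_s(D-3)$. A *packet* has at most $\lfloor n_0R_1\rfloor$ bits, and a *phase* is $n_0$ channel uses. For $t=1,2,\ldots$, let the *offset* $s(t)$ run periodically through

$$0,1,\ldots,D-1,\ D-1,\ldots,1,0.$$

At stage $k$, packet $t$ has value $x_k(t)$ and is held by node $kD-s(t)$. So node $j$ is a holder at stage $\lceil j/D\rceil$, and consecutive packets have equal or adjacent holders. Stage 0 lies in the source. Stage $N=\lceil K/D\rceil+1$ lies in the destination.

*Transfer* $(t,k)$ moves $x_{k-1}(t)$ from its holder $i$ as follows.

1) The inner code of Lemma 3, with $K_0=D-3$ and parameter $\eta/2$, carries it to node $i+D-2$.
2) It is forwarded in the clear over three more hops, to node $i+D+1$. Each hop uses an ordinary code with finite quantization, energy at most $n_0P$, and maximal error probability at most $\eta/6$. Such a code exists for large $n_0$ because $R_1<C(P)$.

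The stage-$k$ holders of packets $t-1,t,t+1$ thereby all receive a copy.

A *cycle* moves $D$ consecutive packets, one of each offset, at every stage. It has one phase per offset, in which all inner codes of that offset run in parallel. Consecutive copies are separated by a silent node, so they do not interfere.

Each node must also forward three packets in the clear. This takes nine phases, with nodes taking turns according to their index modulo 3. A cycle therefore has $D+9$ phases, and the power constraint holds in each. Each stage runs two cycles behind the previous one.

The *span* of a transfer starting at $i$ is the set of nodes $i-1,\ldots,i+D+1$. No other node hears it. Fix a $4D$-spaced coalition, so that each span contains at most one member. Call a transfer *near* if its span contains a member $j$ with $j-i\notin[2,D-4]$. Each member is responsible for near transfers at only five offsets, and for at most two stages of any packet.

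In any other transfer, the coalition sees at most the view of one relay of the inner code. By (8), the transfer can be generated as follows:

**(G)** An independent coin declares the transfer bad with probability $\eta$. If it is not bad, all copies are correct, and the coalition's observation of it is drawn independently of the packet. If it is bad, the outcome is drawn from a distribution that may depend on the packet.

### D. Lower Bounds to the Secrecy Rate

We first allow the relays unlimited memory.

*Theorem 2:* Let $D\ge6$. For every $K$, every rate below

$$\frac{D-5}{D+24}\,C_s(D-3) \tag{9}$$

is achievable with $\frac1nI(W;V_S)\to0$ for all $4D$-spaced coalitions $S$. In particular, for $K\ge3$,

$$C_\infty\le C_s(K)\le\frac{K+27}{K-2}\,C_\infty. \tag{10}$$

*Proof:* Regard packets as elements of a field with at least $D$ elements. In each cycle, the source takes $D-5$ message packets and five zeros. It adds a uniform codeword of a $[D,5]$ Reed–Solomon code. Any five coordinates of such a codeword are uniform and determine it.

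Every later stage adds a fresh uniform codeword. To do so, its leftmost holder draws five packets and passes them in the clear to the other holders. This pipeline starts $D$ cycles early and takes 15 extra phases per cycle. The destination finds the accumulated codeword from the last five coordinates and subtracts it. Over many cycles, and with $R_1$ near $C_s(D-3)$, the rate approaches (9).

Fix $K$ and the number of cycles, and let $\eta\to0$. Up to a vanishing variational distance, we may assume that all packets arrive correctly and that no transfer is bad in (G).

A member $j$ with $\lceil j/D\rceil=k$ then learns, per cycle, at most five fixed coordinates of $x_{k-2}$ and the codewords added at stages $k-1,k,k+1$. For $k\le2$, use $x_0$ and only the codewords of positive stages.

What the members to its left learn depends only on stages up to $k-3$. The codeword added at stage $k-2$, or by the source, therefore makes the five coordinates uniform and independent of their information and of the message. By induction from left to right, the coalition's view is independent of the message. A vanishing variational distance contributes only $o(n)$ to the mutual information.

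Taking $D=K+3$ in (9) gives (10). ∎

We now come to the main result.

*Theorem 3:* For every $P>0$ and $R<C_\infty$, there are constants $c,d$ and a finite list of finite-state relays with the following property. Each node $j\ge1$ can be assigned a relay from the list, independently of $K$, so that for every $K$ and every $n\ge cK$ the source can send $\lfloor nR\rfloor$ bits in $n$ channel uses with

$$\Pr(\hat W\ne W)\le\frac1n,\qquad I(W;V_S)\le\frac1n. \tag{11}$$

This holds for every distribution of $W$ and every $d$-spaced coalition $S$.

*Proof:* Choose $R<R_1<C_\infty$, and $\varepsilon>0$ with $(1-\varepsilon)R_1>R$. Take $w,A,\eta$ and $(\sigma_k)$ from Theorem 1. Choose $D\ge\max(A,6)$ and then $n_0$ so large that, with $\ell=\lfloor n_0R_1/w\rfloor$,

$$\frac{(1-\varepsilon)w\ell D}{n_0(D+9)}>R. \tag{12}$$

Lemma 3 applies because $R_1<C_\infty\le C_s(D-3)$. Put $d=(A+3)D$.

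Each packet consists of $\ell$ symbols of $w$ bits, one for each parallel copy in Theorem 1. The stage-$k$ holder of packet $t$ computes $x_k(t)$ by applying $\sigma_k$ to its copies of packets $t-1,t,t+1$.

A relay stores a bounded number of packets, the samples and coins of one phase, and the time modulo two cycles. Its rule is determined by $j\bmod3D$ and $\sigma_{\lceil j/D\rceil}$. Only finitely many finite-state relays occur, and none depends on $K$ or $n$.

The source sends the $T$ packets produced by the encoder of Theorem 1, followed by dummy packets. Delivery takes at most $n_0(D+9)(\lceil T/D\rceil+2N)$ channel uses. Take the largest $T$ that fits in $n$. If $c$ is large, then $T$ is large, $T\ge N$, and $T$ is at least a constant multiple of $n$. By (12), at least $nR$ bits are sent.

Fix a $d$-spaced coalition. Let $\mathcal B$ consist of the near transfers and those declared bad in (G). The spans of $A$ consecutive stages lie within $(A+1)D+2$ consecutive nodes, so they contain at most one member. That member accounts for ten of any $2D$ consecutive packets, each at no more than two stages. Thus the near transfers form a fixed set with at most 20 points in every $A\times A$ box.

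The adversary of Theorem 1 can reproduce the network's behavior and the coalition's view:

- For a transfer outside $\mathcal B$, it samples the coalition's observation by (G), without knowing the packet.
- For a transfer in $\mathcal B$, it knows the packet and samples the whole outcome.
- At a damaged pair, it knows the three inputs and computes the holder's output, tossing the holder's coins itself. This covers every holder that belongs to $S$ or uses a wrong copy.
- It knows packets 1 and $T$ at every stage, so it can simulate all traffic outside $[1,T]$.

Theorem 1 now bounds the error probability by $T^{-3}$. Since $\mathcal B$ is independent of $W$, it also gives

$$I(W;V_S)\le I(W;V_S\mid\mathcal B)\le nR\,T^{-3}.$$

Both bounds are at most $1/n$ when $c$ is large. ∎

*Remark 2:* The rate in Theorem 3 cannot be improved. By (7), any rate above $C_\infty$ fails for some $K$, even with unrestricted relays, no collusion and weak secrecy. The condition $n\ge cK$ also has the optimal order, since a signal needs at least $K$ channel uses to cross the line.

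## IV. CONCLUSION

Every rate below the best hop-independent secrecy rate of the Gaussian line is achievable with relays of bounded size and delay linear in the number of hops. Secrecy holds against passive coalitions of any size whose members are sufficiently far apart. The constants in the finite-state construction are very large, and we have not tried to optimize them. The value of $C_\infty$ remains open, as does the question of whether one fixed spacing suffices for all rates below it.
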